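# Halfspace Learning, Convex Hulls, and Nonmalicious Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Long's theorem on learning halfspaces in Baum's nonmalicious distribution model. In place of Vaidya's linear programming algorithm we use an explicit update of a list of points, whose analysis rests on one inequality and one identity. In $n$ dimensions, the resulting deterministic learner outputs a halfspace that has error at most $\epsilon$ with probability at least $1-\epsilon$. It takes

$$O\left(\frac{n^2}{\epsilon}\log^2\frac{n}{\epsilon}+n^{3}\log^2\frac{n}{\epsilon}\right)$$

time, which is within Long's bound for all $n$ and $\epsilon$. The proof needs no barrier function, fast matrix multiplication, or VC theory.

**Keywords:** Computational learning theory, analysis of algorithms, cutting plane methods.

## 1 Introduction

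Learning a halfspace can be slow when the examples crowd against its boundary. Baum's *nonmalicious distribution (NMD) model* [3] is a version of the PAC model [18] in which an adversary cannot arrange this. The examples come from an arbitrary unknown distribution on $\mathbb{R}^n$, but the normal vector of the target is chosen uniformly at random, independently of them. With probability at least $1-\epsilon$ over both choices, the learner must output a hypothesis with error at most $\epsilon$. Nothing is assumed about the precision of the examples.

Baum analyzed the perceptron algorithm in this model. Long [12] then proved that

$$O\left(\frac{n^2}{\epsilon}\log^2\frac{n}{\epsilon}+n^{3.38}\log\frac{n}{\epsilon}\right) \tag{1}$$

time suffices. His proof treats Vaidya's cutting plane method [17] as an equivalence query algorithm, following Maass and Turán [13]. It also draws on fast matrix multiplication [6], Littlestone's on-line to batch conversion [11], Sauer's lemma, and a uniform convergence theorem of Blumer, Ehrenfeucht, Haussler and Warmuth [4]. In this paper we prove (1) from first principles.

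Most of the difficulty in Long's proof lies in Vaidya's theorem. The ellipsoid method is not a substitute, since its query bound is larger by a factor of $n$. Vaidya's method has been reanalyzed [2, 5] and accelerated [9, 8], and variants were given recently by Ene and Nguyen [7] and by Obozov and Gasnikov [14]. All of these use a form of the volumetric barrier, so they must control leverage scores and restore an approximate center after each cut. Our query algorithm solves no optimization problem, and each of its steps is given by a formula. It is slower than the methods of [8, 14] by a logarithmic factor, but its whole analysis takes about a page. To our knowledge it is new.

The algorithm keeps a matrix $B$ and a list of points in the unit ball. It ensures that $B$ maps every candidate normal vector into the convex hull of the list. After a counterexample, it multiplies $B$ by $I+bb^T$ for a short vector $b$, moves the points, and adds one new point.[^1] This raises $\ln\det B$ by about $\|b\|^2$. Points may leave the ball, and the cost of bringing them back is charged to the sum of the fourth powers of their lengths. The query is chosen so that moving the old points cannot increase this sum, and the new point adds only $O(\|b\|^4)$. Hence $\det B$ grows exponentially, at a rate independent of $n$. This cannot last long if the candidates include a ball that is not too small.

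Two familiar ideas finish the proof. As Baum [3] observed, the boundary of a random target is unlikely to pass very near a given example, and this supplies the ball of candidates. As in Angluin's conversion [1], each query is tested on a fresh block of examples.

[^1]: The closest earlier update we know is in the method of simplices of Yamnitsky and Levin [19], where the vertices of an enclosing simplex slide along rays from one of the vertices. In the original coordinates our points slide in the same way, but along rays from the new point. Keeping more than $n+1$ points, and weighting them as we do, gives constant progress per query.

## 2 Preliminaries

Throughout, $n\ge2$ and $0<\epsilon<1$. We write $\|\cdot\|$ for Euclidean length, $e_1,\dots,e_n$ for the standard basis, and $\operatorname{conv}(G)$ for the convex hull of a list $G$ of points. Sums over a list count repeated entries. As in [12], time is measured on a unit cost RAM over the reals.

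For $w\in\mathbb{R}^n$, put $H_w=\{x\in\mathbb{R}^n: w\cdot x\ge0\}$. Let $\mathrm{HALF}_n=\{H_w:w\in\mathbb{R}^n\}$ and $\mathrm{HALF}=\bigcup_n\mathrm{HALF}_n$. An *example* of a target $H_u$ is a point labeled according to whether it lies in $H_u$. The *error* of $H_w$ under a distribution $D$ is $D(H_w\Delta H_u)$, where $\Delta$ denotes symmetric difference.

Let $\mathcal{P}_n$ be the distribution of $H_u$ when $u$ is uniform in the unit ball. Consider an algorithm that is given $n$, $\epsilon$, and $m=m(n,\epsilon)$ examples. It *PAC learns* HALF *with respect to* $\{\mathcal{P}_n\}$ *in the NMD model in time* $\phi=\phi(1/\epsilon,n)$ if:

- $m\le\phi$;
- for any $m$ points, its expected running time over a target drawn from $\mathcal{P}_n$ is at most $\phi$, and its hypothesis can be evaluated in time $\phi$;
- for every $D$, when the points and the target are drawn independently from $D^m$ and $\mathcal{P}_n$, its hypothesis has error at most $\epsilon$ with probability at least $1-\epsilon$.

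A *query algorithm* [1] repeatedly proposes a halfspace $H_w$ and receives a *counterexample* $x\in H_w\Delta H_u$. The *signed counterexample* is $z=x$ if $w\cdot x<0$, and $z=-x$ otherwise. The two halfspaces disagree on $x$ and both contain the origin, so

$$z\ne0,\qquad w\cdot z\le0,\qquad u\cdot z=|u\cdot x|. \tag{2}$$

We say that a point $x$ *has margin* $\gamma$ if $|u\cdot x|\ge\gamma\|x\|$.

## 3 The analysis

Points will be moved by the map

$$T_b(g)=\frac{g-3(b\cdot g)\,b}{1-b\cdot g}.$$

We need two facts about it. The first concerns lengths.

**Lemma 1** *If $\|g\|\le1$ and $\|b\|\le1/25$, then $\|T_b(g)\|^4\le(1+4\,b\cdot g)\,\|g\|^4$.*

**Proof:** Let $\delta=b\cdot g$, so that $|\delta|\le1/25$. Since $9\|b\|^2\le0.1$ and $\|g\|\le1$,

$$\|g-3\delta b\|^2=\|g\|^2-(6-9\|b\|^2)\delta^2\le(1-5.9\,\delta^2)\|g\|^2 .$$

For $|\delta|\le1/25$ we also have

$$(1-5.9\,\delta^2)^2\le1-11\delta^2\le1-10\delta^2+20\delta^3-15\delta^4+4\delta^5=(1+4\delta)(1-\delta)^4 .$$

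Square the first display, apply the second, and divide by $(1-\delta)^4$. □

The second concerns convex hulls.

**Lemma 2** *Let $G$ be a finite list of points in the unit ball, and let $\|b\|<1$. Let $G'$ consist of $4b$ and the points $T_b(g)$ for $g\in G$. If $p\in\operatorname{conv}(G)$ and $b\cdot p\ge0$, then $(I+bb^T)p\in\operatorname{conv}(G')$.*

**Proof:** Write $p$ as a convex combination $\sum_g\mu_g\,g$. Then

$$\sum_g\mu_g(1-b\cdot g)\,T_b(g)+(b\cdot p)\,4b=p-3(b\cdot p)b+4(b\cdot p)b=(I+bb^T)p .$$

The coefficients $\mu_g(1-b\cdot g)$ and $b\cdot p$ are nonnegative, and their sum is $(1-b\cdot p)+b\cdot p=1$. □

Our query algorithm is given in Figure 1.

---

$B:=I/(2n)$; $\;G:=(e_1,-e_1,\dots,e_n,-e_n)$;

**repeat**

1. *(Query)* $w:=B^{-1}\sum_{g\in G}\|g\|^4g$;
   propose $H_w$, and let $z$ be the signed counterexample;

2. *(Cut)* let $b$ be a positive multiple of $(B^{-1})^Tz$ with $1/50\le\|b\|\le1/25$;
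   replace each $g\in G$ by $T_b(g)$, and then append $4b$ to $G$;
   $B:=(I+bb^T)B$;

3. **while** some $h\in G$ has $\|h\|>1$ **do**
   *(Squeeze)* $S:=I-\dfrac{hh^T}{2\|h\|^2}$; replace each $g\in G$ by $Sg$; $\;B:=SB$.

**Figure 1:** Algorithm HULL

---

**Lemma 3** *Suppose HULL receives $k$ counterexamples for a target $H_u$ with $\|u\|\le1$.*

*(a) It processes them in $O(n(n+k)^2)$ total time.*

*(b) If they all have margin $\gamma$, where $0<\gamma\le1$, then $k\le5000\,n\ln(15n/\gamma)$.*

**Proof:** We follow the quantities

$$P=\sum_{g\in G}\|g\|^4\qquad\text{and}\qquad\Phi=\ln\det B-P .$$

Initially $P=2n$ and $\Phi=-n\ln(2n)-2n\ge-n\ln(15n)$.

In a squeeze, $S$ halves $h$ and fixes the vectors orthogonal to $h$. It therefore halves $\det B$, lengthens no point, and lowers $P$ by at least $\frac{15}{16}\|h\|^4>\frac{15}{16}>\ln2$. Thus *a squeeze does not decrease $\Phi$*. Since $P\ge0$, the while loop ends, and $G$ lies in the unit ball whenever step 1 is reached.

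In a cut, $B^Tb=\alpha z$ for some $\alpha>0$. By (2) and the choice of $w$,

$$\sum_{g\in G}\|g\|^4(b\cdot g)=b\cdot Bw=\alpha\,z\cdot w\le0 .$$

Summing Lemma 1 over $G$ now shows that moving the old points does not increase $P$. The new point adds $256\beta^2$ to $P$, where $\beta=\|b\|^2\in[1/2500,\,1/625]$, and $\det B$ is multiplied by $1+\beta$. Since

$$\ln(1+\beta)-256\beta^2\ge\beta-257\beta^2\ge\beta/2,$$

*a cut increases $\Phi$ by at least $1/5000$*.

(a) Each cut raises $P$ by less than 1 and each squeeze lowers it by at least $15/16$, so there are $O(n+k)$ squeezes. We store only $B^{-1}$ and the at most $2n+k$ points of $G$. A cut multiplies $B^{-1}$ on the right by $I-bb^T/(1+\beta)$, and a squeeze by $I+hh^T/\|h\|^2$. These rank-one updates take $O(n^2)$ time. To find $b$, divide $(B^{-1})^Tz$ by the largest absolute value of its coordinates, and halve it until $\|b\|^2\le1/625$, which takes $O(\log n)$ halvings. All other work is $O(n)$ per point. Thus each of the $O(n+k)$ queries, cuts and squeezes takes $O(n(n+k))$ time.

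(b) Let $V$ be the set of $v$ such that $\|v\|\le2$ and $v\cdot z\ge0$ for every signed counterexample $z$ used in a cut so far. We claim that

$$Bv\in\operatorname{conv}(G)\quad\text{for all }v\in V. \tag{3}$$

This holds initially, because the absolute values of the coordinates of $v/(2n)$ sum to at most 1. A squeeze preserves (3), because it applies the same linear map to both sides. A cut preserves (3) by Lemma 2 with $p=Bv$, because $b\cdot Bv=\alpha\,z\cdot v\ge0$ for each $v$ that remains in $V$.

By (2) and the margin assumption, $V$ contains the ball of radius $\gamma$ about $u$. Once the $k$th cut and its squeezes are done, (3) shows that $B$ maps this ball into the unit ball. Comparing volumes gives $\det B\le\gamma^{-n}$. Therefore

$$\frac{k}{5000}-n\ln(15n)\le\Phi\le\ln\det B\le n\ln\frac1\gamma,$$

which proves (b). □

The last lemma is the only place where we use the distribution of the target.

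**Lemma 4** *Fix $x\in\mathbb{R}^n$ and $\gamma>0$. If $u$ is uniform in the unit ball, then $\mathbf{Pr}(|u\cdot x|<\gamma\|x\|)\le n\gamma$.*

**Proof:** The event is empty if $x=0$. Otherwise, let $\kappa$ be the $(n-1)$-dimensional volume of the central section of the ball orthogonal to $x$. The event is a slab of the ball with volume at most $2\gamma\kappa$. The ball contains two cones of height 1 over the section, so its volume is at least $2\kappa/n$. □

The learning algorithm is given in Figure 2. We have not tried to optimize its constants.

---

$k:=\lceil10^6\,n\ln(n/\epsilon)\rceil$; $\;r:=\lceil(1/\epsilon)\ln(2k/\epsilon)\rceil$; $\;m:=kr$;

split the $m$ examples into $k$ blocks of size $r$, and start HULL;

**for** $j:=1$ **to** $k$ **do**

- **if** HULL's current query labels all of block $j$ correctly, output it and halt;
- **else** give HULL the first mislabeled point of block $j$ as a counterexample;

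output an arbitrary halfspace.

**Figure 2:** Algorithm $A$ of Theorem 5

---

**Theorem 5** *Algorithm $A$ PAC learns* HALF *with respect to $\{\mathcal{P}_n\}$ in the NMD model. On every sample it outputs a halfspace in time*

$$O\left(\frac{n^2}{\epsilon}\log^2\frac{n}{\epsilon}+n^{3}\log^2\frac{n}{\epsilon}\right), \tag{4}$$

*and hence in time*

$$O\left(\frac{n^2}{\epsilon}\log^2\frac{n}{\epsilon}+n^{3.38}\log\frac{n}{\epsilon}\right).$$

**Proof:** The algorithm can fail only by exhausting its blocks or by accepting a query with error greater than $\epsilon$. We show that each has probability at most $\epsilon/2$.

Let $\gamma=\epsilon/(2nm)$. The target is independent of the points, so by Lemma 4 all $m$ points have margin $\gamma$ except with probability at most $mn\gamma=\epsilon/2$. Suppose they do, and put $N=n/\epsilon\ge2$. The inequality $1+\ln t\le t$ gives $k\le10^6N^2$ and $r\le2k/\epsilon^2$, so

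$$\frac{15n}{\gamma}=\frac{30n^2kr}{\epsilon}\le\frac{60n^2k^2}{\epsilon^3}\le6\cdot10^{13}N^7\le N^{53}.$$

By Lemma 3(b), HULL receives at most $265000\,n\ln N<k$ counterexamples. Thus $A$ does not exhaust its blocks.

Next, fix the target. Whether $A$ reaches block $j$, and which query it tests there, depend only on the earlier blocks. If that query has error greater than $\epsilon$, it passes block $j$ with probability at most $(1-\epsilon)^r\le\epsilon/(2k)$. Summing over $j$ and averaging over the target bounds the probability of the second kind of failure by $\epsilon/2$.

It remains to bound the time. We have $k=O(n\log\frac n\epsilon)$ and $m=O(\frac n\epsilon\log^2\frac n\epsilon)$. Each example is tested at most once, for a total of $O(mn)$ time. By Lemma 3(a), HULL takes $O(n^3\log^2\frac n\epsilon)$ time, whatever the margins are. This gives (4), which also bounds $m$ and the $O(n)$ time needed to evaluate the hypothesis.

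Finally, if $n\le1/\epsilon$, the second term of (4) is at most the first. If $n>1/\epsilon$, then $\log\frac n\epsilon\le2\log n=O(n^{0.38})$, so the second term is $O(n^{3.38}\log\frac n\epsilon)$. □

## 4 Acknowledgements

Two more borrowed ideas should be recorded. The squeeze is a rank-one rescaling of the kind introduced by Shor [15]. The potential $\Phi$, which trades a log-determinant against a sum of powers of lengths, was suggested by Lewis's extremal problem [10] and by the dual of the inscribed ellipsoid problem used by Tarasov, Khachiyan and Erlikh [16].
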